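# Conformists and Convergence in Potential Games Played by Heterogeneous Populations

Claude

*Autonomous unpublished manuscript*

Agents from several populations play a finite game, each after sampling $s$ past actions. A fraction $\epsilon$ of them copy the most frequent action in their own population, and the rest choose best replies. Such conformists can cause cycles in $2\times2$ games, although a minority of them does not do so in $2\times2$ coordination games. We study weighted potential games with any number of players and actions. For each $\epsilon<1/2$, almost every potential, and large $s$, the action frequencies converge to a pure Nash equilibrium with probability at least $1-C\exp(-c\sqrt s/\log t_0)$, where $t_0$ is the length of the initial history. The probability is one if no player has more than $1/\epsilon$ actions, or if the sample size grows like $(\log t)^3$. For $\epsilon>1/2$, again for almost every potential and large $s$, the frequencies converge with probability one, but the limit need not be near a Nash equilibrium. The proofs use a Lyapunov function that penalizes the lack of a strong leading action, and a stochastic form of Bendixson's criterion that holds in every dimension. *Journal of Economic Literature* Classification Numbers: C72, C73, D83.

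*Key Words:* conformity; fictitious play; heterogeneous populations; potential games; urn processes.

## 1. INTRODUCTION

Kaniovski, Kryazhimskii, and Young (2000), hereafter KKY, studied $2\times2$ games in which best responders are mixed with agents who ignore payoffs. They found a sharp contrast. When the only equilibrium is mixed, an arbitrarily small share of conformists can prevent convergence. In a coordination game with large samples, any share below one half leaves convergence to a pure equilibrium intact. Their proof of the second result depends on the geometry of the plane.

We ask whether conformists are harmless in coordination games because interests are aligned, or only because there are two actions. There are grounds for suspecting the latter. With many actions, the most popular one may have few users and may be the worst reply available. Conformists then keep directing a fixed share of play to it, and they can lower the common payoff.

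We show that aligned interests are enough, in the following sense. In every weighted potential game, and for every share $\epsilon<1$ of conformists, a process with large samples spends nearly all of its logarithmic time near a set of equilibria (Theorem 1). For $\epsilon<1/2$ and almost every potential, it converges to a pure Nash equilibrium with probability close to one, provided the square root of the sample size is large compared with the logarithm of the length of the initial history (Theorem 2). If samples grow slowly with time, the probability is one (Theorem 3). The threshold $1/2$ cannot be raised, and it does not depend on the size of the game. We do not treat the nonconformists who also appear in KKY.

Without conformists, the potential is a Lyapunov function for fictitious play and its perturbed versions (Monderer and Shapley, 1996a; Hofbauer and Sandholm, 2002; Benaïm et al., 2005). Swenson et al. (2018) proved generic selection of pure equilibria for the best reply dynamics, and Swenson and Poor (2019) did so for smooth fictitious play with two actions. Robustness results such as those of Candogan et al. (2013) give errors that grow with the perturbation. Here the perturbation is of order one, and for $\epsilon<1/2$ the limit is exact.

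The sampling model is due to Kaniovski and Young (1995). The convergence theorems we know for populations with a substantial share of conformists concern two actions (KKY; Aghaeeyan and Ramazi, 2026; Vyas et al., 2026). Vyas et al. also allow more actions and general types, and find cycles of the associated differential inclusion. Our equilibrium notion is the several-population version of the $\alpha$-rational Nash equilibrium of Agarwal et al. (2024).

Section 2 defines the process. Section 3 uses the deterministic limit to explain the mechanism, and shows why that limit is not enough for a proof. Section 4 states the results and Section 5 develops the tools. The longer proofs are in the Appendix.

## 2. THE LEARNING MODEL

Suppose that writers and editors choose among three file formats, two of which are partly compatible. Both sides receive the payoff

$$
\begin{pmatrix}6&0&0\\0&5&4\\0&4&7\end{pmatrix}.
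$$

If past choices on each side are in the proportions $(0.4,0.3,0.3)$, the formats yield $2.4$, $2.7$, and $3.3$. A well informed best responder adopts the third. A well informed conformist adopts the first, which is the worst reply and which most of the population has rejected.

In general, let $G$ be a game with players $p=1,\dots,N$, where $N\ge2$, and finite action sets $A_p$. Put $m=\max_p|A_p|$. We assume that $G$ is a *weighted potential game* (Monderer and Shapley, 1996b). That is, there are a function $P$ on action profiles and weights $\lambda_p>0$ such that a unilateral change of action by $p$ changes $p$'s payoff by $\lambda_p$ times the change in $P$. This class contains all common interest games, congestion games, and $2\times2$ coordination games.

Let $\mathcal X=\prod_p\Delta(A_p)$. We extend $P$ multilinearly to $\mathcal X$ and scale it so that $0\le P\le1$. The *regret* of action $i\in A_p$ is

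$$
r^p_i(x)=\max_jP(j,x^{-p})-P(i,x^{-p})\in[0,1].
$$

It vanishes exactly for best replies. We write $e_i$ for the unit vector of an action, and $e_k=(e_{k_1},\dots,e_{k_N})$ for that of a profile $k$.

Each player stands for a population. The *record* $a_t$ at date $t$ counts the $t$ past actions of each population, and $X_t=a_t/t\in\mathcal X$. The process starts from an arbitrary record at a date $t_0\ge s\ge2$. At each date one new agent arrives in each population. Independently of everything else, the agent is of one of two types.

- With probability $\epsilon\in(0,1)$ she is a *conformist*. She draws $s$ entries from the record of her own population and takes the most frequent action in her sample.
- With probability $1-\epsilon$ she is a *best responder*. She draws $s$ entries from the record of each other population and takes a best reply to the product of the sample distributions.

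Each sample is drawn without replacement, different samples are independent, and ties go to the action with the lowest index. If $\xi_{t+1}$ is the profile of unit vectors of the new actions, then

$$
X_{t+1}=X_t+\frac{\xi_{t+1}-X_t}{t+1}.\tag{1}
$$

Given $X_t=x$, the mean of $\xi_{t+1}$ is

$$
F_t(x)=(1-\epsilon)B_t(x)+\epsilon M_t(x),
$$

where $B_t$ and $M_t$ are the choice distributions of best responders and conformists.

Let $\mu^p(x)=\max_ix^p_i$. The first action attaining this maximum is the *leader* of population $p$. Let $\ell^p_t$ be the probability, given $X_t$, that a conformist in population $p$ fails to choose the leader, and put $\ell_t=\sum_p\ell^p_t$.

## 3. PATHS OF THE LIMIT SYSTEM

This section is motivation and is not used in the proofs. On the time scale $\tau=\log t$, the usual large sample approximation to (1) is the differential inclusion

$$
\frac{dx^p}{d\tau}=(1-\epsilon)u^p+\epsilon w^p-x^p,\tag{2}
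$$

where $u^p$ is any mixture of best replies and $w^p$ is any mixture of most frequent actions. Along a solution,

$$
\frac{dP}{d\tau}=\sum_p(x^p-\epsilon w^p)\cdot r^p(x).\tag{3}
$$

If $\mu^p\ge\epsilon$ for every $p$, the vectors $x^p-\epsilon w^p$ are nonnegative and the potential cannot fall. Conformists may be choosing a poor action, but they add to it no faster than its share is being diluted.

Moreover, conformists bring about this condition themselves. As long as they all choose the leader, $d\mu^p/d\tau\ge\epsilon-\mu^p$, so any shortfall of $\mu^p$ below $\epsilon$ dies out.

The argument fails when conformists divide among tied actions. Take $1/3<\epsilon<1/2$ and the $3\times2$ game with potential $\frac23-(x_1-\frac13)y_1$, where $x$ and $y$ are the row and column proportions. For $y_1>0$, Row's best replies are 2 and 3. Column prefers action 2 when $x_1>1/3$ and is indifferent when $x_1=1/3$. Start from $x=(\frac13,\frac13,\frac13)$ and $y_1=\frac14$, and consider four stages.

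1. For one unit of time, row conformists play 1 and row best responders divide equally between 2 and 3.
2. Row best responders switch to 2, and continue until $x_2=x_1$.
3. Row conformists divide equally between 1 and 2, and row best responders play 3, until $x$ is back at its starting point.
4. A fraction $1/(3\epsilon)$ of row conformists play 1, and all other row agents divide equally between 2 and 3. This holds $x$ fixed.

Column conformists always play 2. Column best responders play 2 in the first three stages, and play 1 in the fourth until $y_1$ has returned to $1/4$.

This is a periodic solution of (2) along which the potential rises and falls. An analysis of (2) alone therefore cannot exclude cycles. We shall have to prove that the random process (1) rarely leaves its conformists divided.

## 4. THE MAIN RESULTS

Call $x\in\mathcal X$ a *herd equilibrium* if

$$
x=\epsilon e_k+(1-\epsilon)z,\tag{4}
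$$

where each $k_p$ is a most frequent action in $x^p$ and each $z^p$ is a mixture of best replies to $x$. Let $\mathcal E$ be the set of these states. It contains every pure Nash equilibrium. It does not meet the periodic orbit of Section 3, because (4) would require $x_1\in\{0,\epsilon\}$, while $1/3\le x_1<\epsilon$ on that orbit.

**Theorem 1.** *Let $G$ be a weighted potential game, $\epsilon\in(0,1)$, and $U$ a neighborhood of $\mathcal E$. There is a constant $C$ such that, for every $s\ge2$ and every initial record, with probability one*

$$
\limsup_{T\to\infty}\frac1{\log T}\sum_{t=t_0}^{T}\frac{\mathbf 1\{X_t\notin U\}}{t}\le Cs^{-1/4}.
$$

Cycles of the kind found by KKY are periodic in $\log t$. For large $s$, Theorem 1 excludes any such cycle that spends a fixed part of its period at a fixed distance from $\mathcal E$.

To obtain convergence we need a nondegeneracy condition. Call a herd equilibrium *pure* if $z$ in (4) is a pure profile, and *mixed* otherwise. If $\epsilon<1/2$ and $z^p=e_i$, then $i$ is the unique most frequent action, so $i=k_p$. Thus, for $\epsilon<1/2$, the pure herd equilibria are exactly the pure Nash equilibria.

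Given a herd equilibrium $x^*$ as in (4), let $I_p$ be the support of $z^p$. Let $\mathcal T^p$ be the space of vectors supported on $I_p$ whose entries sum to zero, and let $\Pi$ be the orthogonal projection onto $\mathcal T=\prod_p\mathcal T^p$. Define

$$
\theta(x)=\Pi\nabla P(x),\qquad H=D\theta(x^*)|_{\mathcal T}.
$$

The vector $\theta$ lists the payoff differences within the sets $I_p$. The map $H$ is symmetric, and its diagonal blocks vanish because $P$ is multilinear. We call $x^*$ *regular* if

(i) each population has a unique most frequent action;

(ii) $I_p$ contains all of $p$'s best replies;

(iii) $H$ is invertible, which is vacuous when $x^*$ is pure.

The game is *$\epsilon$-regular* if all its herd equilibria are regular. Conditions (ii) and (iii) follow Swenson et al. (2020).

**Proposition 1.** *For each $\epsilon\in(0,1)$ with $\epsilon\ne1/2$, Lebesgue almost every potential gives an $\epsilon$-regular game. In an $\epsilon$-regular game $\mathcal E$ is finite.*

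**Theorem 2.** *Let $\epsilon\in(0,1)$, $\epsilon\ne1/2$, and let $G$ be an $\epsilon$-regular weighted potential game. There are $s_0,c,C>0$ such that the following hold for every $s\ge s_0$, every $t_0\ge s$, and every initial record.*

*(a) If $\epsilon<1/2$, then $X_t$ converges to a pure Nash equilibrium with probability at least*

$$
1-C\exp\left(-\frac{c\sqrt s}{\log t_0}\right).
$$

*If in addition $\epsilon\le1/m$, the probability is one.*

*(b) If $\epsilon>1/2$, then $X_t$ converges with probability one, and its limit is within $Ce^{-cs}$ of a pure herd equilibrium.*

The threshold in (a) is sharp. Let $\epsilon>1/2$ and let $k$ be any profile. The multilinear function $z\mapsto P(\epsilon e_k+(1-\epsilon)z)$ is maximized at a pure profile, and this gives a pure herd equilibrium with leaders $k$. By Lemma 5 below, from nearby long records the process converges with high probability to a point close to it. A conformist majority can therefore sustain even a strictly dominated action.

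For fixed $s$ and $1/m<\epsilon<1/2$, we have not proved that the probability in (a) equals one. The exceptional event disappears if agents consult slightly more of the record as it grows.

**Theorem 3.** *Let $\epsilon$ and $G$ be as in Theorem 2. Let the sample size at date $t$ be $s_t\le t$, where $s_t$ is nondecreasing, $s_{2t}/s_t\to1$, and $s_t/(\log t)^2\to\infty$. From every initial record, $X_t$ converges with probability one to a pure herd equilibrium. If $\epsilon<1/2$, the limit is a pure Nash equilibrium.*

## 5. MATHEMATICAL ANALYSIS AND A STOCHASTIC FORM OF BENDIXSON'S CRITERION

The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $s$, the date, or the record. With Theorem 3 in view, Lemmas 2, 4, and 6(a) allow the sample size at each date concerned to be any prescribed integer in $[s,2s]$.

We first turn (3) into a measure of disequilibrium. Let $d(x)=\sum_p(\epsilon-\mu^p(x))_+$ be the total shortfall of the leaders. For any profile $k$, put

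$$
R(x,k)=2d(x)+\sum_p\Big[x^p\cdot r^p(x)-\epsilon r^p_{k_p}(x)+2\big(\mu^p(x)-x^p_{k_p}\big)\Big],
$$

and let $R(x)=\min_kR(x,k)$.

**Lemma 1.** *The function $R$ is continuous, satisfies $R\ge d\ge0$, and vanishes exactly on $\mathcal E$.*

*Proof.* Continuity is clear. Since regrets lie in $[0,1]$,

$$
x^p\cdot r^p-\epsilon r^p_{k_p}\ge-(\epsilon-x^p_{k_p})_+\ge-(\epsilon-\mu^p)_+-(\mu^p-x^p_{k_p}).
$$

Hence $R(x,k)\ge d(x)+\sum_p(\mu^p-x^p_{k_p})$. The right side vanishes exactly when each $k_p$ is most frequent and $z=(x-\epsilon e_k)/(1-\epsilon)$ belongs to $\mathcal X$. In that case $R(x,k)=(1-\epsilon)\sum_pz^p\cdot r^p$, which is zero exactly when $z$ consists of best replies. ∎

Our Lyapunov function is $P-2d$, slightly smoothed. Define $\varphi$ by $\varphi(\epsilon)=0$ and $\varphi'(y)=-2\min\{1,\sqrt s\,(\epsilon-y)_+\}$, and set

$$
W(x)=P(x)-\sum_p\varphi(\mu^p(x)).
$$

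Then $-2N\le W\le1$, and $W$ is Lipschitz uniformly in $s$.

**Lemma 2.** *There is a martingale $Z$ with $|Z_{n+1}-Z_n|\le C/n$ such that, for $T>t\ge s$,*

$$
W(X_T)-W(X_t)\ge\sum_{n=t}^{T-1}\frac{R(X_n)-2\ell_n-C/\sqrt s}{n+1}+Z_T-Z_t.\tag{5}
$$

*If $\epsilon\le1/m$, the term $2\ell_n$ may be omitted.*

It remains to control $\ell_n$. In KKY's formula for the divergence of the mean vector field, best responders contribute nothing, since they ignore their own population. Conformists contribute a term of order $\sqrt s$ where they are divided. That term is what obstructs Bendixson's criterion in their analysis.

Here the same term is useful. Divided conformists expand volume, and a process confined to a bounded set cannot sustain much expansion. The discrete version of this statement needs neither smoothness nor two dimensions.

**Lemma 3.** *Let $(a_n)$ be a Markov chain with finite state sets $\mathcal S_n$ and transition probabilities $q_n(a,a')$ from $\mathcal S_n$ to $\mathcal S_{n+1}$. Suppose that $\sum_aq_n(a,a')\le e^{-\delta_n(a')}$ for every $n$ and $a'$. Then, for any distribution of $a_t$,*

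$$
E\exp\Big(\sum_{n=t}^{T-1}\delta_n(a_{n+1})\Big)\le|\mathcal S_T|.
$$

*Proof.* Let $u_T(a)$ be this expectation restricted to the event $a_T=a$. Then $u_t\le1$ and

$$
u_{n+1}(a')=e^{\delta_n(a')}\sum_au_n(a)q_n(a,a')\le\max_au_n(a).
$$

So $u_T\le1$. Now sum over $\mathcal S_T$. ∎

The same reversal of paths underlies the fluctuation theorems of statistical physics (see Seifert, 2005). Swenson et al. (2018) use a deterministic volume argument for best reply dynamics. In our application $n\delta_n$ plays the role of the divergence, and $|\mathcal S_T|\le(T+1)^\nu$, where $\nu=\dim\mathcal X$.

**Lemma 4.** *Let $G$ be any finite game, with or without a potential. Let $T>t\ge s^3$, $\eta\in(0,1)$, and $y>0$. From any record at date $t$, with probability at least $1-CT^\nu e^{-\epsilon y}$,*

$$
\sum_{n=t}^{T-1}\frac{\ell_n}{n+1}\le\frac{y}{\eta\sqrt s}+C\Big(\eta+\frac1{\sqrt s}\Big)\log\frac Tt .
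$$

*The constants do not depend on $\eta$ or $y$.*

*Proof of Theorem 1.* Apply Lemma 4 with $t=\max(t_0,s^3)$, $\eta=s^{-1/4}$, and $y=\epsilon^{-1}(\nu+2)\log T$. By the Borel–Cantelli lemma, almost surely the sum in Lemma 4 is at most $Cs^{-1/4}\log T$ for all large $T$. The martingale in (5) converges and $W$ is bounded. Hence, almost surely,

$$
\limsup_{T\to\infty}\frac1{\log T}\sum_{n=t_0}^{T}\frac{R(X_n)}{n}\le Cs^{-1/4}.\tag{6}
$$

By Lemma 1, $R$ is bounded away from zero outside $U$. ∎

Theorems 2 and 3 require two local results. Pure equilibria capture the process, and mixed equilibria release it quickly.

**Lemma 5.** *Let $x^*$ be a regular pure herd equilibrium. Let $\rho>0$ be sufficiently small and then $s$ sufficiently large. If $|X_t-x^*|\le\rho$, the following hold with conditional probability at least $1-Ce^{-ct}$.*

*(a) If the sample size is always $s$, the process converges to a point $x^s$ with $|x^s-x^*|\le Ce^{-cs}$. If $x^*$ is a vertex of $\mathcal X$, then $x^s=x^*$.*

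*(b) If the sample sizes from date $t$ on are at least $s$ and tend to infinity, the process converges to $x^*$.*

**Lemma 6.** *Let $x^*$ be a regular mixed herd equilibrium and $U$ the ball of radius $\rho$ about it. Let $\rho$ be sufficiently small and then $s$ sufficiently large.*

*(a) From any record at a date $t\ge s^7$,*

$$
\Pr\{X_n\in U\text{ for all }t\le n\le27t\}\le C\exp(-c\sqrt s/\log t).
$$

*(b) If the sample size is always $s$, then almost surely $X_n\notin U$ for infinitely many $n$.*

Part (b) is in the spirit of Pemantle (1990). We need the quantitative part (a) because Lemma 4 makes the total loss from divided conformists small only over a limited horizon. The process must pass the mixed equilibria and be captured within that horizon.

## APPENDIX

Let $F$, $B$, and $M$ be the analogues of $F_t$, $B_t$, and $M_t$ for sampling with replacement. They are polynomials in $x$. We use the following facts about a sample of size $\sigma\in[s,2s]$, with counts $S$, drawn from a record of length $t$ with proportions $x$.

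**(S1)** The laws of $S$ with and without replacement differ by at most $\sigma^2/t$ in total variation, since this bounds the chance of drawing some entry twice. Thus $|F_t-F|\le Cs^2/t$, and likewise for $B$.

**(S2)** Under either law, $E|S/\sigma-x|\le C/\sqrt\sigma$ and $\Pr\{|S/\sigma-x|\ge\eta\}\le Ce^{-c\eta^2\sigma}$ (Hoeffding, 1963). This holds for every sample size.

**(S3)** With replacement, the derivative of the probability of an event in the direction $e_i-e_j$ is $\sigma$ times the difference between its probabilities when the first draw is set to $i$ and to $j$. Hence $\|DF\|\le Cs$ on the tangent space of $\mathcal X$. By (S2), an event that requires a sampling error of fixed size has both probability and derivative at most $Ce^{-cs}$.

We also use two inequalities for a martingale $Z$ started at zero. If its increments are bounded by constants $b_n$, the Azuma–Hoeffding inequality gives $\Pr\{\sup_n|Z_n|\ge y\}\le2\exp(-y^2/(2\sum b_n^2))$. If $\langle Z\rangle_n$ is the sum of the conditional variances of its increments, then for $\alpha,\beta>0$ (Dubins and Savage, 1965),

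$$
\Pr\{Z_n\ge\alpha+\beta\langle Z\rangle_n\text{ for some }n\}\le\frac1{1+\alpha\beta}.\tag{A1}
$$

### Proof of Proposition 1

We drop the normalization of $P$. Fix $P$, a profile $k$, and supports $I_p$. Let $\Omega$ be the set of states $\epsilon e_k+(1-\epsilon)z$ in which $z$ has these supports. It is open in an affine space parallel to $\mathcal T$.

For $i\ne k_p$, the affine function $x^p_{k_p}-x^p_i$ is either nonconstant on $\Omega$ or equal to one of the nonzero constants $1$, $\epsilon$, $2\epsilon-1$. So the set $\Omega_0$ on which one of these functions vanishes is null in $\Omega$.

Replace $P(x)$ by $P(x)+v\cdot x$, and write $v=v'+v''$ with $v'=\Pi v$. A herd equilibrium of the new game with data $(k,I)$ solves $\theta(x)=-v'$ in $\Omega$. By Sard's theorem, for almost every $v'$ the point $-v'$ is a regular value of $\theta|_\Omega$ lying outside $\theta(\Omega_0)$. The solutions are then countable, and those that are herd equilibria with data $(k,I)$ satisfy (i) and (iii).

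The solutions do not depend on $v''$. At each of them, indifference between $I_p$ and an action $j\notin I_p$ is a nontrivial affine condition on $v''$. So (ii) holds for almost every $v''$.

There are finitely many pairs $(k,I)$. Thus for every $P$, almost every $v$ gives an $\epsilon$-regular game. The set of irregular potentials is semialgebraic, hence measurable, and Fubini's theorem shows that it is null.

By (i) and (ii), any herd equilibrium close to a regular one has the same $k$ and $I$. By (iii) the two coincide. Since $\mathcal E$ is compact by Lemma 1, it is finite in an $\epsilon$-regular game. ∎

### Proof of Lemma 2

Condition on $X_n=x$. By (1) and multilinearity,

$$
(n+1)E[P(X_{n+1})-P(x)]=\sum_p\big(x^p-F^p_n(x)\big)\cdot r^p(x)+O(1/n).
$$

By (S2), a best responder's expected regret is at most $C/\sqrt s$. Let $\hat k$ be the random profile that conformists would choose. By (S2) again, $E(\mu^p-x^p_{\hat k_p})\le C/\sqrt s$. The right side above is therefore at least

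$$
ER(x,\hat k)-2d(x)-C/\sqrt s\ \ge\ R(x)-2d(x)-C/\sqrt s.
$$

The leader of population $p$ is chosen with probability at least $\epsilon(1-\ell^p_n)$, and $\mu^p(X_{n+1})$ is at least its new share. The function $\varphi$ is nonincreasing and $\varphi'$ has Lipschitz constant $2\sqrt s$. Hence

$$
\begin{aligned}
(n+1)E\big[\varphi(\mu^p(x))-\varphi(\mu^p(X_{n+1}))\big]
&\ge|\varphi'(\mu^p)|\,(\epsilon-\mu^p-\ell_n^p)-\frac{\sqrt s}{n+1}\\
&\ge2(\epsilon-\mu^p)_+-2\ell^p_n-\frac3{\sqrt s}.
\end{aligned}
$$

Add these inequalities, sum over $n$, and let $Z$ be the martingale part of $W(X_n)$. This gives (5). If $\epsilon\le1/m$, then $\mu^p\ge\epsilon$ everywhere, so $d=0$ and $W=P$. The first estimate then suffices. ∎

### Proof of Lemma 4

Fix a date $n$, with sample size $\sigma$. For any record $a$, write $F(a)$, $B(a)$, and $M(a)$ for the choice probabilities with this sample size, without replacement. Let $x$ be the proportions of $a$ and $S$ a conformist's sample from $a^p$. Define

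$$
h^p_n(a)=E\max_jS_j-\sigma\mu^p(x)\ge0,\qquad h_n=\sum_ph_n^p.
$$

*Step 1: removing one entry.* Let $a$ have length $n+1$, and let $\hat k$ be the conformist's choice in population $p$. If $a^p_j>0$, mark one entry $j$ of $a^p$. Given $S$, the marked entry is unsampled with probability $1-S_j/a_j^p$. Conditioning on this event gives a sample from $a^p-e_j$. Hence

$$
M^p_j(a)-M^p_j(a-e_j)=\frac{E\big[\mathbf 1\{\hat k=j\}(S_j-\sigma x^p_j)\big]}{a^p_j\,\big(1-\sigma/(n+1)\big)}.
$$

The left side is nonnegative. Indeed, a sample from $a^p-e_j$ can also be obtained by exchanging the marked entry, if it was drawn, for a random unsampled one. This exchange cannot turn $j$ into the winner.

The denominator is at most $n+1$. If $a_j^p=0$, we interpret $a-e_j$ as $a$, and then both the left side and the numerator vanish. Summing over $j$ gives

$$
\sum_j\big[M^p_j(a)-M^p_j(a-e_j)\big]\ge\frac{E[S_{\hat k}-\sigma x^p_{\hat k}]}{n+1}\ge\frac{h^p_n(a)}{n+1}.\tag{A2}
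$$

*Step 2: the sum over predecessors.* For a profile $i$, let $a[i]$ be $a$ with one entry $i_p$ removed from each population $p$ that has one. The transition probabilities into $a$ sum to at most $\sum_i\prod_pF^p_{i_p}(a[i])$.

A given entry is sampled with probability $\sigma/(n+1)$, so $F(a[i])-F(a)=O(s/n)$. Expanding the product, the sum equals

$$
1+\sum_p\sum_{i_{-p}}\prod_{q\ne p}F^q_{i_q}(a)\sum_{i_p}\big[F^p_{i_p}(a[i])-F^p_{i_p}(a)\big]+O(s^2/n^2).
$$

The probability vector $B^p(a[i])$ does not depend on $i_p$. Best responders therefore contribute zero to the innermost sum. By (A2), the whole expression is at most $\exp\{-\epsilon h_n(a)/(n+1)+Cs^2/n^2\}$.

Now apply Lemma 3. Adding one entry changes $h_n$ by at most $Cs^2/n$, and $\sum_{n\ge t}s^2/n^2\le C$. We obtain

$$
E\exp\Big(\epsilon\sum_{n=t}^{T-1}\frac{h_n(a_n)}{n+1}\Big)\le CT^\nu.\tag{A3}
$$

*Step 3: from $h$ to $\ell$.* Let $k$ be the leader of $a_n^p$. Then $h_n^p(a_n)=E[\max_jS_j-S_k]$. By Markov's inequality,

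$$
\ell^p_n\le\frac{h^p_n(a_n)}{\eta\sqrt s}+\sum_{j\ne k}\Pr\{0\le S_j-S_k<\eta\sqrt s\}.
$$

By (S1), we may compute the last probabilities with replacement at a cost of $C/s$. Note that $x^p_k\ge1/m$. If $x^p_j\le x^p_k/2$, the probability is at most $Ce^{-cs}$ by (S2). Otherwise $S_j-S_k$ is a sum of bounded independent identically distributed terms with variance bounded below. The Berry–Esseen theorem then bounds the probability by $C(\eta+s^{-1/2})$. Thus

$$
\ell_n\le\frac{h_n(a_n)}{\eta\sqrt s}+C(\eta+s^{-1/2}).
$$

Sum over $n$ with weights $1/(n+1)$, and apply Markov's inequality to (A3). ∎

### Proof of Lemma 5

Choose $\rho$ so that, on the closed ball of radius $2\rho$ about $x^*$, leaders and best replies are constant and unique by a fixed margin. By (S2), $|F_n-x^*|\le Ce^{-cs}\le\rho$ on this ball. Write

$$
TX_T=tX_t+\sum_{n=t}^{T-1}F_n(X_n)+Z_T,\tag{A4}
$$

where $Z$ is a martingale with bounded increments. By the Azuma–Hoeffding inequality, $|Z_T|\le\rho T$ for all $T\ge t$ with probability at least $1-Ce^{-ct}$. On this event, induction in (A4) gives $|X_T-x^*|\le2\rho$ for all $T\ge t$. Also, $Z_T/T\to0$ almost surely.

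In case (b), $F_n(X_n)\to x^*$, so (A4) gives $X_T\to x^*$.

In case (a), (S2) and (S3) show that $F$ maps the ball into itself with Lipschitz constant at most $1/2$. Its fixed point $x^s$ is within $Ce^{-cs}$ of $x^*$. By (A4) and (S1),

$$
\limsup|X_T-x^s|\le\tfrac12\limsup|X_T-x^s|,
$$

so $X_T\to x^s$. At a vertex, samples are deterministic and $F(x^*)=x^*$. ∎

### Proof of Lemma 6

Take $\rho$ so small that two things hold on $U$. First, each $k_p$ leads by a fixed margin, and the actions in $I_p$ beat all others by a fixed margin. Second, by (iii),

$$
|x-\tilde x|\le C\big(|\theta(x)-\theta(\tilde x)|+|(1-\Pi)(x-\tilde x)|\big).\tag{A5}
$$

Call a choice *exceptional* if a conformist fails to choose $k_p$ or a best responder chooses outside $I_p$. On $U$ this has probability at most $Ce^{-cs}$.

*Step 1: a path that stays in $U$ stays nearly indifferent.* The constants in this step do not depend on $\rho$ once it is small. Put $\psi(x)=\frac12\theta(x)\cdot H^{-1}\theta(x)$. For $x\in U$, let $b^p$ be $B^p_n(x)$ conditioned on $I_p$. Then $b-z\in\mathcal T$ and

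$$
F_n(x)-x=(1-\epsilon)(b-z)+O(\rho+e^{-cs}).
$$

Consequently,

$$
D\psi(x)\big(F_n(x)-x\big)=(1-\epsilon)\,\theta\cdot(b-z)+O(\rho+e^{-cs})|\theta|.
$$

By (S2), $\theta^p\cdot b^p\ge\max_{i\in I_p}\theta^p_i-C/\sqrt s$. Since $z^p$ is positive on $I_p$, we have $\max_{i\in I_p}\theta^p_i-\theta^p\cdot z^p\ge c|\theta^p|$. Write $\theta_n=\theta(X_n)$. For small $\rho$, large $s$, and $X_n\in U$, it follows that

$$
(n+1)E[\psi(X_{n+1})-\psi(X_n)\mid X_n]\ge c_0|\theta_n|-C_0/\sqrt s.
$$

Let $L_0=\max(1,2C_0/c_0)$. Call the date $n$ *high* if $|\theta_n|>L_0/\sqrt s$, and *low* otherwise.

Let $Z$ be the martingale part of $\psi(X_n)$ from date $t$, and put $\psi_n=\psi(X_n)-Z_n$. The event $\mathcal A_t=\{\sup_n|Z_n|\le1/s\}$ has probability at least $1-2e^{-ct/s^2}$. On $\mathcal A_t$, while the process is in $U$,

$$
|\psi_n|\le C(|\theta_n|^2+1/s),\qquad|\theta_{n+1}-\theta_n|\le C/n,
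$$

and at high dates

$$
\psi_{n+1}-\psi_n\ge\frac{c_0|\theta_n|}{2(n+1)}.\tag{A6}
$$

At a high date, both $|\psi_n|$ and $|\psi_{n+1}|$ are at most $C|\theta_n|^2$. So (A6) shows that $\operatorname{sgn}(\psi_n)|\psi_n|^{1/2}$ increases by at least $c/(n+1)$. In absolute value this quantity is at most $C(\rho+s^{-1/2})$. Hence, for small $\rho$ and large $s$, every interval $[n,3n]$ spent in $U$ contains a low date.

Consider a run of high dates between two low dates. At both ends $|\theta_n|^2$ and $|\psi_n|$ are at most $C/s$. By (A6), the sum of $|\theta_n|/(n+1)$ over the run is at most $C/s$. Since $|\theta_{n+1}|^2-|\theta_n|^2\le C|\theta_n|/(n+1)$ at high dates, $|\theta_n|^2\le C/s$ throughout the run.

There is thus a constant $L$, independent of $\rho$, with the following property. Put

$$
K=\{x\in U:|\theta(x)|\le L/\sqrt s\}.
$$

On $\mathcal A_t$, a path that stays in $U$ during $[t,27t]$ stays in $K$ during $[3t,9t]$. A path that stays in $U$ from date $t$ on stays in $K$ from date $3t$ on.

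*Step 2: the derivative near indifference.* We claim that there are $c_1,C_1>0$ such that, after decreasing $\rho$ and increasing $s$,

$$
Hv\cdot DF(x)v\ge c_1\sqrt s\,|v|^2,\qquad|DF(x)v|\le C_1\sqrt s\,|v|,\qquad B^p_i(x)\ge c_1\tag{A7}
$$

for all $v\in\mathcal T$, all $i\in I_p$, and all $x\in U$ with $|\theta(x)|\le2L/\sqrt s$.

By compactness it suffices to examine sequences along which $x\to x^*$, the sample size $\sigma\to\infty$, and $\sqrt\sigma\,\theta(x)\to y$. The normalized samples $Y^q=\sqrt\sigma(S^q/\sigma-x^q)$ converge in law to independent Gaussian vectors $\bar Y^q$ with covariance

$$
\Sigma^q=\operatorname{diag}(x^{*q})-x^{*q}(x^{*q})^\top.
$$

Therefore $\sqrt\sigma\,\theta^p(S/\sigma)$ converges in law to $y^p+\zeta^p$, where $\zeta^p=D\theta^p(x^*)\bar Y$. The range of $\Sigma^q$ contains $\mathcal T^q$, and $H$ is onto. So $\zeta^p$ has a positive density on $\mathcal T^p$.

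It follows that ties have limiting probability zero and that $B^p(x)\to\nabla\Phi^p(y^p)$, where

$$
\Phi^p(y^p)=E\max_{i\in I_p}(y^p_i+\zeta^p_i).
$$

This is the usual convex potential of a random utility model (see Hofbauer and Sandholm, 2002). Every $i\in I_p$ has positive limiting probability. The Hessian $D^2\Phi^p$ is positive definite on $\mathcal T^p$, because $\Phi^p$ is the convolution of a positive density with a convex function that is affine along no line in $\mathcal T^p$.

Differentiating the multinomial probabilities in the direction $v\in\mathcal T$ gives

$$
\frac{DB^p_i(x)v}{\sqrt\sigma}=E\Big[\mathbf 1\{i\text{ is chosen}\}\sum_{q\ne p}\sum_{j\in I_q}\frac{Y^q_jv^q_j}{x^q_j}\Big].
$$

Second moments are bounded, so we may pass to the Gaussian limit. The vector with entries $v_j^q/x_j^{*q}$ on $I_q$, and zero elsewhere, is mapped to $v^q$ by $\Sigma^q$. The limit is therefore the derivative at $u=0$ of the choice probability when $\bar Y$ is shifted by $uv$. That is,

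$$
\sigma^{-1/2}DB^p(x)v\to D^2\Phi^p(y^p)(Hv)^p.
$$

Finally, $DM\to0$ by (S3), and $H$ is invertible. This proves (A7).

*Step 3: two copies cannot both stay in $K$.* We show that there is $C_2$ such that, from any record at a date $t\ge s^7$,

$$
\Pr\{X_n\in K\text{ for all }t\le n\le T\}\le\tfrac12,\qquad T=\lceil t^{1+C_2/\sqrt s}\rceil.\tag{A8}
$$

Run two copies of the process from this record, with the same types of agents but independent samples. Given the types, the copies are independent and identically distributed. By Jensen's inequality, the probability that both stay in $K$ is at least the square of the probability in (A8). It suffices to bound the former by $1/8$.

Let $D_n=a_n-\tilde a_n$ be the difference of the two records, and write $D_n=v_n+w_n$ with $v_n=\Pi D_n$. Stop at the first date at which a copy is outside $K$ or $|w_n|>n/\sqrt s$.

Because the types agree, $w_n$ changes only when a choice is exceptional. By the Azuma–Hoeffding inequality applied to the number of exceptional choices, the probability of stopping because of $w_n$ is at most $C\sum_{n\ge t}e^{-cn/s}\le1/16$.

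Before stopping, (A5) gives $|X_n-\tilde X_n|\le C/\sqrt s$. The segment joining the copies thus lies in the region where (A7) holds. Let $J$ be the average of $DF$ over this segment, and let $\Delta=D_{n+1}-D_n$. We drop the subscript $n$ and condition on the past. By (S1) and (S3),

$$
E\Delta=JD/n+O(s^2/n),\qquad|Jw|\le Cs|w|,\qquad|(1-\Pi)JD|\le Ce^{-cs}|D|.
$$

The last bound holds because $(1-\Pi)F$ is a constant plus a linear combination of probabilities of exceptional choices.

Put $\kappa=c_1/(2C_1)$ and define

$$
Q(D)=v\cdot Hv+\kappa|v|^2-s^2|w|^2,\qquad V_n=Q(D_n)/n.
$$

Then

$$
(n+1)(V_{n+1}-V_n)=2(Hv+\kappa v)\cdot\Delta-2s^2w\cdot\Delta-Q(D)/n+Q(\Delta).
$$

The conditional means of the four terms are at least, in order,

$$
\begin{gathered}
\frac{c_1\sqrt s|v|^2-Cs|v||w|-Cs^2|v|}{n},\qquad
-\frac{Cs^2e^{-cs}|D|^2+Cs^4|w|}{n},\\
\frac{s^2|w|^2-C|v|^2}{n},\qquad
c-\frac{C(s^2|D|^2+s^4)}{n^2}-Cs^2e^{-cs}.
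\end{gathered}
$$

For the fourth bound, the blocks of $\Delta$ are independent and $H$ has zero diagonal blocks, so $E[\Pi\Delta\cdot H\Pi\Delta]=O(|E\Delta|^2)$. Moreover $E|\Pi\Delta|^2\ge c$. Indeed, some $I_p$ has at least two elements, and by (A7) and (S1) two best responders in that population choose different ones with probability bounded below.

Now use

$$
Cs|v||w|\le\tfrac14s^2|w|^2+C'|v|^2,\quad Cs^2|v|\le|v|^2+C's^4,\quad Cs^4|w|\le\tfrac14s^2|w|^2+C's^6,
$$

together with $n\ge s^7$. For large $s$ we obtain

$$
E(V_{n+1}-V_n)\ge c_2\omega_n,\qquad\omega_n=\frac{1+\sqrt s\,|D_n|^2/n}{n+1}.
$$

The random terms carrying the factor $s^2$ vanish unless a choice is exceptional. Hence the conditional variance of $V_{n+1}-V_n$ is at most

$$
\frac{C(1+|D_n|^2)}{(n+1)^2}\le\frac{C_3\,\omega_n}{\sqrt s}.
$$

Let $\Theta_n=\sum_{j=t}^{n-1}\omega_j$. Apply (A1) to the negative of the stopped martingale part of $V$, with $\beta=c_2\sqrt s/(2C_3)$ and $\alpha=15/\beta$. With probability at least $15/16$,

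$$
V_n\ge\tfrac12c_2\Theta_n-C/\sqrt s
$$

at all dates $n\le T$ up to stopping. Since $V_n\le C|D_n|^2/n$, on this event $1+\sqrt s\,\Theta_n\le C(n+1)\omega_n$. Therefore

$$
1+\sqrt s\,\Theta_{n+1}\ge\Big(1+\frac{c\sqrt s}{n+1}\Big)\big(1+\sqrt s\,\Theta_n\big).
$$

If the copies are not stopped before $T$, this yields

$$
1+\sqrt s\,\Theta_T\ge(T/t)^{c_3\sqrt s}\ge t^{c_3C_2}.
$$

On the other hand, $|D_n|\le Cn$ gives $1+\sqrt s\,\Theta_T\le CsT\le t^3$ for large $s$. With $C_2=4/c_3$ these bounds are incompatible. Both copies therefore stay in $K$ with probability at most $1/16+1/16$, which proves (A8).

*Step 4: conclusion.* The interval $[3t,9t]$ contains at least $c\sqrt s/\log t-1$ consecutive intervals of the kind in (A8). Part (a) follows from Step 1 and the Markov property.

For constant sample size, (A8) shows that staying in $K$ forever has probability zero. By Step 1, the probability of staying in $U$ from date $t$ on is at most $2e^{-ct/s^2}$. These events increase with $t$ while the bound tends to zero, so they are all null. This proves (b). ∎

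### Proofs of Theorems 2 and 3

Surround the finitely many herd equilibria by disjoint open balls $U_j$ of a radius $\rho$ to which Lemmas 5 and 6 apply. Call a ball pure or mixed according to its center. Let $U_j'$ be the concentric ball of radius $\rho/2$. By Lemma 1, $R$ is bounded away from zero outside $\bigcup_jU'_j$.

The steps of the process are at most $C/(n+1)$. Hence there is $\gamma>0$, independent of $s$, such that at all sufficiently late dates each of the following contributes at least $\gamma$ to $\sum_nR(X_n)/(n+1)$:

- crossing a shell $U_j\setminus U'_j$ in either direction;
- spending an interval $[n,27n]$ outside all the $U'_j$.

*The probability bound.* Fix an integer $b$ with $b\gamma>2N+4$. Let $t\ge s^7$ and $T=27^bt$, and divide $[t,T]$ into $b$ blocks of the form $[n,27n]$. By (5), for large $s$,

$$
\sum_{n=t}^{T-1}\frac{R(X_n)}{n+1}\le2N+2+|Z_T-Z_t|+2\sum_{n=t}^{T-1}\frac{\ell_n}{n+1}.
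$$

We discard three events.

- The event $|Z_T-Z_t|>1$ has probability at most $2e^{-ct}$.
- The event that the last sum exceeds $1/2$ has probability at most $Ct^\nu e^{-c\sqrt s}$. This is Lemma 4 with a small fixed $\eta$ and $y=\eta\sqrt s/4$.
- The event that some block is spent entirely in one mixed ball has probability at most $C\exp(-c\sqrt s/\log t)$, by Lemma 6.

Outside these events, the left side is at most $2N+4<b\gamma$. If the process also avoided the pure balls, every block would contribute at least $\gamma$, which is impossible. So the process enters a pure ball by date $T$, and Lemma 5 applies at the entry date.

The total probability of failure is therefore at most

$$
C\exp(-c\sqrt s/\log t).\tag{A9}
$$

To absorb the term $Ct^\nu e^{-c\sqrt s}$, note that it is at most $Ce^{-c\sqrt s/2}$ when $\nu\log t\le c\sqrt s/2$. In the opposite case $\sqrt s/\log t$ is bounded, and (A9) exceeds one if its constant $C$ is large enough.

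Taking $t=\max(t_0,s^7)$, so that $\log t\le7\log t_0$, gives the bound in Theorem 2(a).

Under the hypotheses of Theorem 3, $s_t=t^{o(1)}$. For large $t$, put $s=s_t$. Then $t\ge s^7$, the sample sizes on $[t,27^bt]$ lie in $[s,2s]$, and all later ones are at least $s$. The same argument, with Lemma 5(b), bounds the probability of not converging to a pure herd equilibrium by (A9). This bound tends to zero as $t\to\infty$, which proves Theorem 3.

*Probability one for fixed $s$.* If $\epsilon\le1/m$, then (5) holds without the term $2\ell_n$. We first show that for $\epsilon>1/2$ the same is true from some random date on.

Put $\eta=(\epsilon-\frac12)/4$. By (6) and $R\ge d$, for large $s$ there are almost surely arbitrarily late dates $t$ at which every leader has share at least $\epsilon-\eta$. As long as these actions retain shares of at least $\epsilon-2\eta>1/2$, we have $\ell_n\le Ce^{-cs}$, and each of them is chosen with probability at least $\epsilon-\eta$.

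Induction in (A4) shows that they retain such shares forever, with conditional probability at least $1-Ce^{-ct}$. Since $t$ can be taken arbitrarily late, almost surely $\ell_n\le Ce^{-cs}$ for all large $n$. The term $2\ell_n$ can then be absorbed in $C/\sqrt s$.

In both cases, then, almost surely

$$
W(X_T)-W(X_t)\ge\sum_{n=t}^{T-1}\frac{R(X_n)-C/\sqrt s}{n+1}-o(1)\tag{A10}
$$

as $t\to\infty$, uniformly in $T>t$.

Choose concentric balls $U''_j\subset U'_j$, independent of $s$, on each of which $W$ varies by at most $\gamma/4$. For large $s$, outside these balls $R-C/\sqrt s\ge R/2\ge c$. Since $W$ is bounded, (A10) forces infinitely many visits to $\bigcup_jU''_j$.

Suppose that a path eventually avoids the pure balls. After a late visit to a mixed ball $U''_j$, it leaves $U_j$ by Lemma 6(b). Up to its last date in $U''_j$ before this exit, $W$ falls by at most $\gamma/4$. From that date until its next visit to $\bigcup_iU''_i$, the path crosses a shell, so $W$ rises by at least $\gamma/2-o(1)$. Repeating this makes $W$ unbounded, a contradiction.

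Thus the process almost surely visits a pure ball at arbitrarily late dates. By Lemma 5(a), it converges to one of the points $x^s$ with probability at least $1-Ce^{-ct}$ for every $t$, hence with probability one. For $\epsilon<1/2$ these points are the pure Nash equilibria. This completes the proof of Theorem 2. ∎

## REFERENCES

Agarwal, K., Avrachenkov, K., Kavitha, V., and Vyas, R. (2024). "Balancing Rationality and Social Influence: Alpha-Rational Nash Equilibrium in Games with Herding," arXiv:2406.03928.

Aghaeeyan, A., and Ramazi, P. (2026). "From Discrete to Continuous Mixed Populations of Conformists, Nonconformists, and Imitators," arXiv:2602.01492.

Benaïm, M., Hofbauer, J., and Sorin, S. (2005). "Stochastic Approximations and Differential Inclusions," *SIAM J. Control Optim.* **44**, 328–348.

Candogan, O., Ozdaglar, A., and Parrilo, P. A. (2013). "Dynamics in Near-Potential Games," *Games Econ. Behav.* **82**, 66–90.

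Dubins, L. E., and Savage, L. J. (1965). "A Tchebycheff-like Inequality for Stochastic Processes," *Proc. Natl. Acad. Sci. USA* **53**, 274–275.

Hoeffding, W. (1963). "Probability Inequalities for Sums of Bounded Random Variables," *J. Amer. Statist. Assoc.* **58**, 13–30.

Hofbauer, J., and Sandholm, W. H. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265–2294.

Kaniovski, Y. M., Kryazhimskii, A. V., and Young, H. P. (2000). "Adaptive Dynamics in Games Played by Heterogeneous Populations," *Games Econ. Behav.* **31**, 50–96.

Kaniovski, Y. M., and Young, H. P. (1995). "Learning Dynamics in Games with Stochastic Perturbations," *Games Econ. Behav.* **11**, 330–363.

Monderer, D., and Shapley, L. S. (1996a). "Fictitious Play Property for Games with Identical Interests," *J. Econ. Theory* **68**, 258–265.

Monderer, D., and Shapley, L. S. (1996b). "Potential Games," *Games Econ. Behav.* **14**, 124–143.

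Pemantle, R. (1990). "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Ann. Probab.* **18**, 698–712.

Seifert, U. (2005). "Entropy Production along a Stochastic Trajectory and an Integral Fluctuation Theorem," *Phys. Rev. Lett.* **95**, 040602.

Swenson, B., Murray, R., and Kar, S. (2018). "On Best-Response Dynamics in Potential Games," *SIAM J. Control Optim.* **56**, 2734–2767.

Swenson, B., Murray, R., and Kar, S. (2020). "Regular Potential Games," *Games Econ. Behav.* **124**, 432–453.

Swenson, B., and Poor, H. V. (2019). "Smooth Fictitious Play in $N\times2$ Potential Games," arXiv:1912.00251.

Vyas, R., Das, K., Kavitha, V., and Roy, S. (2026). "Multi-type Random Game Dynamics: Limits at Discontinuities and Cyclic Limits," arXiv:2602.13032.
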